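\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\X{\mathbf{X}}
\def\E{\mathbf{E}}
\def\nor{\mathcal{N}}
\def\DE{\mathcal{DE}}
\def\PE{\mathcal{PE}}
\def\T{\mathcal{T}}
\def\ind{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pcov}{pcov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Conditional independence from Gaussian-weighted\\ partial covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
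Random variables which stay uncorrelated under all translates of a Gaussian weight are independent. This fact underlies the ICA algorithm MWeICA. We ask whether the same weights turn partial correlation into a certificate of conditional independence, and prove that they do when the conditioning variable $Z$ is scalar. We also characterize the distributions which pass the test. With the MWeICA weights and an unbounded, non-lattice $Z$, they are exactly those in which one of the two other blocks is a multiple of $Z$ plus independent noise. It follows that, for such variables, weighted precision matrices supported on a tree force a linear model on all edges but one. The proof uses Nevanlinna theory and depends on the decay of the weight. For exponential weights, which certify independence equally well, the statement is false.
\end{abstract}

\section{Introduction}

Conditional independence is the relation on which graphical models are built \cite{Lau}. Its linear counterpart is the vanishing of the \emph{partial covariance}. For $\X=(U,V,Z)$, where $U,V$ are random vectors and $Z$ is a random variable, this is the matrix
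$$
\pcov \X=\cov(U,V)-\frac{\cov(U,Z)\cov(Z,V)}{\var Z}.
$$
For normal vectors, $\pcov\X=0$ is equivalent to $U\ind V\mid Z$. In general neither condition implies the other \cite{BSS}.

We begin with what is known when there is no conditioning. In that case the gap between correlation and dependence can be closed by weighting. Bedychaj, Spurek, Struski and Tabor \cite{MWeICA} multiply the distribution by a normal density of fixed shape and variable centre. They show that components which are uncorrelated for all centres in a ball are independent, and they base on this the algorithm MWeICA and an index of independence. A nonlinear version was developed in \cite{WICA}. Todros and Hero \cite{TH} had earlier given characterizations of this type for both Gaussian and exponential weights, the latter going back to Yeredor \cite{Yer}. Indicators of boxes of all sizes work as well \cite{JJP,Tar}.

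For conditional independence, the usual remedy is to replace linear regression on $Z$ by regression on a whole space of functions \cite{Dau,KCI}. Less is known about the ordinary partial covariance. Baba, Shibata and Sibuya \cite{BSS} compare it with the conditional covariance, and Helton, Lasserre and Putinar \cite{HLP} interpret its zeros through orthogonal polynomials. Loh and Wainwright \cite{LW} show that a binary vector which is Markov on a tree has an inverse covariance matrix supported on that tree. For larger alphabets they add indicator variables. Their implication leads from the graphical model to the zeros. Rank conditions on the Hessian of the log-density were recently used to learn latent structure \cite{Li}.

In this paper we ask whether \emph{vanishing of the partial covariance under all translates of one Gaussian weight implies conditional independence}. There is a reason to doubt it. A weight of fixed width never localizes $Z$, so $Z$ is removed only by linear regression. The conditional covariance of $U$ and $V$ might then be cancelled by the nonlinear parts of their regressions on $Z$. With exponential weights such a cancellation can occur for all weights at once (Section \ref{sec:ex}). Hence the question cannot be settled by differentiating the hypothesis and comparing moments, as is done in \cite{MWeICA}.

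We show that for Gaussian weights the answer is nevertheless positive, provided the weight does not itself couple $U$ with $V$. No density or moments are needed (Theorem \ref{th:ci}). The hypothesis is in fact rigid. With the MWeICA weights and, for example, a positive density, it holds exactly when $U-\lambda Z$ or $V-\lambda Z$ is independent of the remaining variables for some $\lambda$ (Theorem \ref{th:lin}). This gives implications in the direction opposite to that of \cite{LW}, from zeros to tree models (Corollaries \ref{co:markov} and \ref{co:tree}). All of these follow from a theorem on weighted cross-covariances of rank one, proved in Section \ref{sec:theory}. The independence theorem of \cite{MWeICA} corresponds to rank zero.

\section{Weighted data}\label{sec:w}

We call a probability measure $\nu$ on $\R^d$ \emph{sub-Gaussian} if $\int e^{\varepsilon|x|^2}d\nu<\infty$ for some $\varepsilon>0$. For such a measure we put
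$$
M(\theta)=\int e^{\theta\cdot x}d\nu(x),\qquad K=\log M,\qquad d\nu_\theta=e^{\theta\cdot x-K(\theta)}d\nu .
$$
The function $M$ is entire. The inequality $|\theta||x|\le\varepsilon|x|^2+|\theta|^2/4\varepsilon$ and Jensen's inequality give
\begin{equation}\label{eq:growth}
|M(\theta)|\le Ce^{|\theta|^2/4\varepsilon}\ \text{ on }\C^d,\qquad |K(\theta)|\le C(1+|\theta|^2)\ \text{ on }\R^d .
\end{equation}
On $\R^d$ the function $K$ is real analytic and convex. Its gradient and Hessian $K''$ are the mean and covariance of $\nu_\theta$, and they extend meromorphically to $\C^d$. The measures $\nu_\theta$ and their linear images are again sub-Gaussian.

Let $\X$ be any random vector in $\R^d$, and fix a positive definite matrix $\Sigma$. Multiplying the law of $\X$ by the normal density $\nor(m,\Sigma)$ and normalizing, we obtain the law of the \emph{weighted vector} $\X_{[m]}$. The choice in \cite{WICA} is $\Sigma=I$. The choice in \cite{MWeICA} is $\Sigma=\cov\X$, assumed finite and invertible, and we refer to it as the \emph{MWeICA weights}. They satisfy $L\X_{[m]}=(L\X)_{[Lm]}$ in law for invertible $L$. Expanding the exponent of the weight gives the following.

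\begin{observation}\label{ob:tilt}
The law $\nu$ of $\X_{[0]}$ is sub-Gaussian and has the same null sets as the law of $\X$. The vector $\X_{[m]}$ has law $\nu_\theta$ with $\theta=\Sigma^{-1}m$, so that $\cov\X_{[m]}=K''(\Sigma^{-1}m)$ is real analytic in $m$.
\end{observation}

We need a block version of the theorem from \cite{MWeICA}. We include a proof, because the MWeICA weight is not known in advance to be a product.

\begin{observation}\label{ob:block}
Consider the MWeICA weights, and write $L\X=(R,S)$ with $L$ invertible. The following are equivalent:
\begin{enumerate}[(i)]
\item $R$ and $S$ are independent;
\item $R$ and $S$ are independent under $\nu$;
\item $R$ and $S$ are uncorrelated under every $\nu_\theta$.
\end{enumerate}
\end{observation}

\begin{proof}
We may take $L=I$. Both (ii) and (iii) say that $K(a,b)=K(a,0)+K(0,b)$. Under (i) the matrix $\Sigma$ is block diagonal, so the weight factors and (ii) follows.

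Assume (ii) and put $\Omega=\Sigma^{-1}$. The law of $\X$ has the form $e^{r^T\Omega_{12}s}\mu_1(dr)\mu_2(ds)$ with $\sigma$-finite $\mu_1,\mu_2$. Let $(R',S')$ be an independent copy of $(R,S)$, and let $\xi=(R-R')^T\Omega_{12}(S-S')$. Exchanging $s$ and $s'$ changes the sign of $\xi$ and multiplies the joint density by $e^{-\xi}$. Thus $\E\xi=-\E(\xi e^{-\xi})$, and
$$
2\E\xi=\E\big(\xi(1-e^{-\xi})\big)\ge0 .
$$
On the other hand, $\Omega_{12}=-\Omega_{11}\Sigma_{12}\Sigma_{22}^{-1}$ gives
$$
\E\xi=2\tr(\Omega_{12}\Sigma_{21})=-2\tr(\Omega_{11}\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}),
$$
which is negative unless $\Sigma_{12}=0$. Hence $\Omega_{12}=0$, and (i) holds.
\end{proof}

\section{Construction of the certificate}\label{sec:cert}

Let $\X=(U,V,Z)$, where $U\in\R^p$, $V\in\R^q$ and $Z$ is a nonconstant real random variable. We write $\theta=(a,b,c)$ accordingly, and $\nu$ denotes the law of $\X_{[0]}$. The condition under study is
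\begin{equation}\label{eq:P}
\pcov\X_{[m]}=0\quad\text{for all $m$ in a set of positive Lebesgue measure.}
\end{equation}
By Observation \ref{ob:tilt}, the equality then holds for all $m$.

\begin{theorem}\label{th:ci}
Let $\Sigma$ be any positive definite matrix. Condition \eqref{eq:P} holds if and only if, possibly after exchanging $U$ and $V$, there are real analytic functions $A,B$ on $\R^p$ such that
\begin{equation}\label{eq:cut}
\E_\nu\big(e^{a\cdot U}\mid V,Z\big)=e^{A(a)+ZB(a)}\quad\text{for all }a\in\R^p .
\end{equation}
In this case $U\ind V\mid Z$ under every weighted law. If in addition the $(U,V)$ block of $\Sigma^{-1}$ is zero, then $U\ind V\mid Z$ under the original law of $\X$.
\end{theorem}

The additional assumption is automatic for diagonal $\Sigma$. For the MWeICA weights it means that the unweighted partial covariance vanishes too. It cannot be dropped for general $\Sigma$, since weighting a normal vector adds $\Sigma^{-1}$ to its precision matrix. In the theory of exponential families, a relation of the form \eqref{eq:cut} is called a \emph{cut} \cite{BK}.

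\begin{proof}
Assume \eqref{eq:P}. We duplicate $Z$ and consider the two blocks $(U,Z)$ and $(V,Z)$. Under $\nu$ their joint log-Laplace transform at $((a,c'),(b,c))$ is $K(a,b,c'+c)$, and their cross-covariance under $\nu_\theta$ is
$$
\begin{pmatrix}K_{ab}&K_{ac}\\K_{cb}&K_{cc}\end{pmatrix}.
$$
Here $K_{cc}>0$, and the Schur complement of $K_{cc}$ is the partial covariance. So the matrix has rank one for all $\theta$. By Theorem \ref{th:rank} below, possibly after exchanging $U$ and $V$, for each fixed $a$ all the points $(\nabla_aK,K_c)(a,b,c)$ lie on one line. As $K_c$ is not constant in $c$, this means that
\begin{equation}\label{eq:line}
\nabla_aK(a,b,c)=\alpha(a)+\beta(a)K_c(a,b,c).
\end{equation}
The function $\beta=K_{ac}/K_{cc}$ is real analytic, and hence so is $\alpha$. Put
$$
A(a)=\int_0^1a\cdot\alpha(ta)\,dt,\qquad B(a)=\int_0^1a\cdot\beta(ta)\,dt .
$$
Since $\frac{d}{dt}B(ta)=a\cdot\beta(ta)$, equation \eqref{eq:line} gives
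$\frac{d}{dt}K\big(ta,b,c+B(a)-B(ta)\big)=a\cdot\alpha(ta)$. Integrating over $[0,1]$ we obtain
\begin{equation}\label{eq:K}
K(a,b,c)=A(a)+K\big(0,b,c+B(a)\big).
\end{equation}
By uniqueness of the Laplace transform in $(b,c)$, this is equivalent to \eqref{eq:cut}.

Conversely, \eqref{eq:K} gives $K_{ab}=\nabla B\,K_{cb}$ and $K_{ac}=\nabla B\,K_{cc}$, and \eqref{eq:P} follows.

By \eqref{eq:cut}, under $\nu$ the conditional law of $U$ given $(V,Z)$ depends only on $Z$. Conditional independence is preserved when the law is multiplied by a positive function of the form $g(u,z)h(v,z)$. The density $d\nu_\theta/d\nu$ has this form. The density of the original law with respect to $\nu$ is proportional to $e^{x^T\Sigma^{-1}x/2}$, which has this form when the $(U,V)$ block of $\Sigma^{-1}$ vanishes.
\end{proof}

We say that a random variable is \emph{non-lattice} if it is not concentrated on any set $z_0+h\mathbb{Z}$. For unbounded non-lattice $Z$, the description takes a simple form in terms of the unweighted data.

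\begin{theorem}\label{th:lin}
Consider the MWeICA weights, and let $Z$ be unbounded and non-lattice. Then \eqref{eq:P} holds if and only if, for some constant vector $\lambda$,
$$
U-\lambda Z\ind(V,Z)\qquad\text{or}\qquad V-\lambda Z\ind(U,Z).
$$
In particular, \eqref{eq:P} alone implies $U\ind V\mid Z$.
\end{theorem}

\begin{proof}
By Observation \ref{ob:block}, the relation $U-\lambda Z\ind(V,Z)$ is equivalent to \eqref{eq:cut} with $B(a)=\lambda\cdot a$. So it suffices to show that $B$ in \eqref{eq:cut} must be linear.

Choose $\varepsilon>0$ with $\int e^{\varepsilon|x|^2}d\nu<\infty$, and let $\nu^z$ be the conditional law of $U$ given $Z=z$ under $\nu$. For all $z$ in a set $S$ of full measure, $\int e^{\varepsilon|u|^2}d\nu^z<\infty$ and $\nu^z$ has Laplace transform $e^{A+zB}$. (Check this for rational $a$ and use continuity.) The set $S$ is unbounded and is not contained in an arithmetic progression.

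Fix a unit vector $w$. For $z\in S$ the function $f_z(t)=\int e^{tw\cdot u}d\nu^z$ is entire, and $|f_z(t)|\le C_ze^{|t|^2/4\varepsilon}$. Fix distinct $z_0,z_1\in S$. On $\R$, and therefore on $\C$,
$$
\frac{f_z'}{f_z}=\frac{f_{z_0}'}{f_{z_0}}+\frac{z-z_0}{z_1-z_0}\left(\frac{f_{z_1}'}{f_{z_1}}-\frac{f_{z_0}'}{f_{z_0}}\right).
$$
Residues of logarithmic derivatives are integers. If the bracket had a nonzero residue, $S$ would lie in an arithmetic progression. So $f_{z_0}$ and $f_{z_1}$ have the same zeros with the same multiplicities. By Hadamard's factorization theorem, their quotient is the exponential of a polynomial of degree at most two. Thus $B(tw)=\beta_1t+\beta_2t^2$.

The numbers $\tau(z)=\limsup_{t\to+\infty}t^{-2}\log f_z(t)$ lie in $[0,1/4\varepsilon]$, and they satisfy $\tau(z)=\tau(z_0)+(z-z_0)\beta_2$. Since $S$ is unbounded, $\beta_2=0$. Hence $B(a)=\nabla B(0)\cdot a$.
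\end{proof}

\begin{remark}
The index of \cite{MWeICA} averages the diagonalization error $\DE(C)=\log(\det\diag C/\det C)$ of the weighted covariances. Let $U,V$ be scalar, and let $C_m$ be the covariance matrix of their residuals after linear regression on $Z$, computed for $\X_{[m]}$. Put
$$
\PE(\X)=\E\{\DE(C_m):m\sim\X\}.
$$
If $\X$ has a density, then $\PE(\X)=0$ is equivalent to \eqref{eq:P}. So Theorems \ref{th:ci} and \ref{th:lin} describe exactly when this index vanishes.
\end{remark}

We now pass to trees. Let $\X=(X_1,\ldots,X_d)$, $d\ge2$, not be concentrated on a hyperplane, and let $\Gamma(m)=(\cov\X_{[m]})^{-1}$. Denote by $G(\X)$ the graph in which $i\ne j$ are adjacent when $\Gamma_{ij}\not\equiv0$. Suppose that the vertices other than $v$ are split into nonempty sets $I,J$ with no edges between them. Then $\Gamma$ restricted to $I\cup J$ is block diagonal. Its inverse is the covariance of the residuals after regression on $X_v$, so the triple $(\X_I,\X_J,X_v)$ satisfies \eqref{eq:P}.

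\begin{corollary}\label{co:markov}
Suppose that a tree $\T$ on $\{1,\ldots,d\}$ contains all edges of $G(\X)$ and all pairs $i\neq j$ with $(\Sigma^{-1})_{ij}\ne0$. Then $\X$ is Markov with respect to $\T$.
\end{corollary}

\begin{proof}
Choose a root and list the vertices so that parents precede children. Let $u$ have parent $v$, let $I$ consist of $u$ and its descendants, and let $J$ consist of the other vertices except $v$. If $J\ne\emptyset$, Theorem \ref{th:ci} gives $\X_I\ind\X_J\mid X_v$. Thus the law of $X_u$ given all earlier coordinates depends only on $X_v$. This is the Markov factorization along $\T$.
\end{proof}

\begin{corollary}\label{co:tree}
Consider the MWeICA weights, and let all $X_i$ be unbounded and non-lattice. If $G(\X)$ is a tree, the vertices can be numbered so that its edges are $\{1,2\}$ and $\{\pi(u),u\}$ with $\pi(u)<u$ for $u\ge3$, and
\begin{equation}\label{eq:sem}
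X_u=\lambda_uX_{\pi(u)}+\xi_u\quad(u\ge3),\qquad (X_1,X_2),\xi_3,\ldots,\xi_d\ \text{ mutually independent}.
\end{equation}
Conversely, if \eqref{eq:sem} holds, then $G(\X)$ is contained in this tree, whatever the joint law of $(X_1,X_2)$.
\end{corollary}

Apart from one edge, \eqref{eq:sem} is a linear model with independent noises, of the kind identified by ICA in \cite{LiNGAM}. The corollary extends to forests, since the connected components of $G(\X)$ are independent by Observation \ref{ob:block}.

\begin{proof}
We use induction on $d$, the case $d=2$ being trivial. Write $C=\cov\X_{[m]}$. Take a vertex $v$ which is not a leaf, and split the other vertices into $I,J$ as above. By Theorem \ref{th:lin} and Observation \ref{ob:block}, we may assume that there are constants $\kappa_i$ with
$$
C_{iv}=\kappa_iC_{vv}\quad\text{for all $m$ and all }i\in I\cup\{v\}.
$$
Choose a leaf $u\in I$, and let $w\in I\cup\{v\}$ be its neighbour. Row $u$ of the identity $\Gamma C=\mathrm{Id}$ gives
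$$
C_{uj}=\lambda C_{wj}\quad(j\ne u),\qquad\text{where }\lambda=-\Gamma_{uw}/\Gamma_{uu}.
$$
For $j=v$ this reads $\kappa_u=\lambda\kappa_w$. By Cramer's rule, $\pm C_{wv}\det\Gamma$ is the product of the entries of $\Gamma$ along the path from $w$ to $v$ and of the principal minor on the vertices off that path. All these factors are nonzero analytic functions, so $\kappa_w\neq0$. Hence $\lambda$ does not depend on $m$.

Therefore $\xi_u=X_u-\lambda X_w$ is uncorrelated with $\X'=(X_j)_{j\ne u}$ under every weight. By Observation \ref{ob:block} it is independent of $\X'$. The weight then factors in the coordinates $(\X',\xi_u)$, so deleting row and column $u$ from $C$ gives the weighted covariance of $\X'$ for its own MWeICA weights. The inverse of that matrix is a Schur complement in $\Gamma$, and it differs from the corresponding submatrix of $\Gamma$ only in the entry $(w,w)$. So $G(\X')$ is $G(\X)$ with the leaf $u$ removed. We number $u$ last and apply the induction hypothesis.

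For the converse let $L\X=(X_1,X_2,\xi_3,\ldots,\xi_d)$. By Observation \ref{ob:block}, the matrix $LCL^T$ is diagonal apart from its first $2\times2$ block. Hence $\Gamma=L^T(LCL^T)^{-1}L$ has the required zeros.
\end{proof}

\section{Theory: cross-covariances of rank one}\label{sec:theory}

In this section $\nu$ is any sub-Gaussian law of a pair $(U,V)\in\R^p\times\R^q$, possibly concentrated on a subspace. We write $\theta=(a,b)$, $\partial_i=\partial/\partial a_i$ and $\delta_j=\partial/\partial b_j$. The cross-covariance of $U$ and $V$ under $\nu_\theta$ is the matrix $N$ with entries $N_{ij}=\partial_i\delta_jK$.

The essential case is $p=q=2$. If $\det N\equiv0$, then $N$ has a column direction and a row direction, and a priori each depends on all four variables. We show that the column direction does not depend on $b$, or the row direction does not depend on $a$. The local computation in Step 1 is analogous to the curvature formula for Monge--Amp\`ere foliations used by Burns \cite{Burns}. The use of entire functions to characterize distributions is classical \cite{KLR}.

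We recall the facts needed from Nevanlinna theory. For $f$ meromorphic on $\C^n$, let $\mathfrak m(r,f)$ be the average of $\log^+|f|$ over the sphere $|\theta|=r$, and let $T(r,f)$ be the Nevanlinna characteristic. Vitter's lemma on the logarithmic derivative \cite{Vit} states that, for nonconstant $f$ and each $j$,
\begin{equation}\label{eq:vitter}
\mathfrak m\Big(r,\frac{\partial f/\partial\theta_j}{f}\Big)=O\big(\log r+\log^+T(r,f)\big)
\end{equation}
as $r\to\infty$ outside a set of finite length. If $f$ is a quotient of entire functions bounded by $Ce^{C|\theta|^2}$, then $T(r,f)=O(r^2)$, so the right side is $O(\log r)$.

\begin{proposition}\label{pr:core}
Let $p=q=2$, $\det N\equiv0$ and $N_{11}\not\equiv0$. Write
$$
N=\gamma\begin{pmatrix}1&\psi\\ \phi&\phi\psi\end{pmatrix}
$$
with $\gamma,\phi,\psi$ meromorphic on $\C^4$. Then $\delta_1\phi\equiv\delta_2\phi\equiv0$ or $\partial_1\psi\equiv\partial_2\psi\equiv0$.
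\end{proposition}

\begin{proof}
Put
$$
P=\delta_1\phi,\qquad Q=\partial_1\psi,\qquad F=\gamma PQ,\qquad D=\partial_2-\phi\,\partial_1,\qquad\Delta=\delta_2-\psi\,\delta_1 .
$$
The identities $\partial_2N_{1j}=\partial_1N_{2j}$ and $\delta_2N_{i1}=\delta_1N_{i2}$ give
\begin{equation}\label{eq:basic}
D\gamma=\gamma\,\partial_1\phi,\qquad D\psi=0,\qquad\Delta\gamma=\gamma\,\delta_1\psi,\qquad\Delta\phi=0 .
\end{equation}
In particular $\delta_2\phi=\psi P$ and $\partial_2\psi=\phi Q$, so it suffices to prove that $F\equiv0$. Suppose that $F\not\equiv0$. Then none of $\phi,\psi,P,Q,N_{ij}$ vanishes identically.

\medskip\noindent\textbf{STEP 1.} \emph{A differential equation for $F$.}
By \eqref{eq:basic} we have $[D,\Delta]=(\Delta\phi)\partial_1-(D\psi)\delta_1=0$. Differentiating $D\psi=0$ and $\Delta\phi=0$ with respect to $a_1$ and $b_1$, we get
$$
DQ=Q\,\partial_1\phi,\qquad\Delta P=P\,\delta_1\psi,\qquad D\delta_1\psi=\Delta\partial_1\phi=PQ .
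$$
Consequently, for local branches of the logarithms,
$$
D\Delta\log F=D(\Delta\log\gamma+\Delta\log P)+\Delta D\log Q=2D\delta_1\psi+\Delta\partial_1\phi=3PQ .
$$
The functions $\ell_{ij}=\partial_i\delta_j\log F$ are meromorphic on $\C^4$. Since $D\psi=0$, the left side above equals $\ell_{22}-\phi\ell_{12}-\psi\ell_{21}+\phi\psi\ell_{11}$. Multiplying by $\gamma$ we arrive at
\begin{equation}\label{eq:F}
3F=N_{11}\ell_{22}-N_{21}\ell_{12}-N_{12}\ell_{21}+N_{22}\ell_{11}.
\end{equation}

\medskip\noindent\textbf{STEP 2.} \emph{$F$ is entire.}
Exchanging the roles of $a_1$ and $a_2$ replaces $(\gamma,\phi,\psi)$ by $(\gamma\phi,1/\phi,\psi)$. It replaces $P$ by $-P/\phi^2$ and $Q$ by $\partial_2\psi=\phi Q$. So $F$ only changes sign. In the same way, exchanging $b_1$ and $b_2$ keeps $\phi$, inverts $\psi$ and changes the sign of $F$.

Suppose that the polar set of $F$ is nonempty, so that it is a hypersurface. The indeterminacy sets of $\phi$ and $\psi$ and the singular locus of the set $\{M=0\}$ have codimension at least two. Choose a point $\zeta$ of the polar set outside these three sets. After making the above exchanges if necessary, $\phi$ and $\psi$ are holomorphic near $\zeta$, and hence so are $P$ and $Q$. Then $\gamma$ is not holomorphic at $\zeta$, which forces $M(\zeta)=0$.

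In a small neighbourhood of $\zeta$ write $M=g^k$, where $k\geq1$, $g$ is holomorphic, $dg\ne0$ and $H=\{g=0\}$ is connected. Then
$$
\gamma=k\,\delta_1(\partial_1g/g)=k\,\partial_1(\delta_1g/g),
$$
so $g^2\gamma$ is holomorphic. If $\partial_1g$ or $\delta_1g$ vanished on all of $H$, it would be divisible by $g$, and $\gamma$ would be holomorphic. Hence both are nonzero on a dense subset of $H$.

Since $N_{21}=\phi N_{11}$, we have
$$
\delta_1(\partial_2K-\phi\,\partial_1K)=-P\,\partial_1K=-kP\,\frac{\partial_1g}{g}.
$$
Restrict this identity to the complex line in the direction $b_1$ through a point of that dense subset. The left side is the derivative of a meromorphic function of one variable, so it has no residue. The residue of the right side at that point is $-kP\,\partial_1g/\delta_1g$. Hence $P=0$ on $H$. By symmetry $Q=0$ on $H$. Thus $g^2$ divides $PQ$, and $F$ is holomorphic at $\zeta$, contrary to the choice of $\zeta$.

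\medskip\noindent\textbf{STEP 3.} \emph{$F$ is a polynomial.}
Let $h=\delta_2M/M$. Since $\gamma\phi\psi=N_{22}=\partial_2h$, the function $F$ is a product of four logarithmic derivatives:
$$
F=\frac{\delta_1\phi}{\phi}\cdot\frac{\partial_1\psi}{\psi}\cdot\frac{\partial_2h}{h}\cdot\frac{\delta_2M}{M}.
$$
Each of $\phi,\psi,h,M$ is a quotient of polynomials in $M$ and its derivatives. By \eqref{eq:growth} and Cauchy's estimates, these are entire functions bounded by $Ce^{C|\theta|^2}$. So \eqref{eq:vitter} gives $\mathfrak m(r,F)=O(\log r)$ along a sequence $r\to\infty$.

By Step 2 the function $\log^+|F|$ is subharmonic. The Poisson formula therefore bounds it on the ball $|\theta|\le r/2$ by an absolute constant times $\mathfrak m(r,F)$. Thus $|F|\le r^{O(1)}$ on arbitrarily large such balls, and Cauchy's estimates show that $F$ is a polynomial.

\medskip\noindent\textbf{STEP 4.} \emph{Convexity of $K$ contradicts \eqref{eq:F}.}
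Let $n\ge0$ be the degree of $F$. Choose a closed ball $\mathcal B\subset\R^4$ on which the leading homogeneous part of $F$ has no zeros. For large $R$ we have, uniformly on $R\mathcal B$,
\begin{equation}\label{eq:size}
|F|\ge c_0R^n,\qquad\ell_{ij}=O(R^{-2}),
\end{equation}
with $c_0>0$. Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $\mathcal B$. Using $\tr K''\ge0$, two integrations by parts and \eqref{eq:growth}, we get
$$
\int_{R\mathcal B}\tr K''\,d\theta\le\int_{\R^4}\chi(\theta/R)\tr K''(\theta)\,d\theta
=R^{-2}\int_{\R^4}K(\theta)\,(\tr\chi'')(\theta/R)\,d\theta=O(R^4).
$$
The volume of $R\mathcal B$ is proportional to $R^4$, so there are points $\theta_R\in R\mathcal B$ with $\tr K''(\theta_R)=O(1)$. As $K''$ is positive semidefinite, $N_{ij}(\theta_R)=O(1)$ as well. Evaluating \eqref{eq:F} at $\theta_R$ and using \eqref{eq:size}, we obtain $R^n=O(R^{-2})$, which is absurd.
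\end{proof}

We can now prove the theorem used in Section \ref{sec:cert}.

\begin{theorem}\label{th:rank}
For a sub-Gaussian law $\nu$ of $(U,V)\in\R^p\times\R^q$, the following are equivalent:
\begin{enumerate}[(i)]
\item the cross-covariance of $U$ and $V$ has rank at most one under every $\nu_\theta$;
\item possibly after exchanging $U$ and $V$, for every $a\in\R^p$ the set $\{\nabla_aK(a,b):b\in\R^q\}$ lies on an affine line;
\item possibly after exchanging $U$ and $V$, for every $\theta$ the regression $\E_{\nu_\theta}(U\mid V)$ lies almost surely on an affine line.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). If $N\equiv0$ or $\min(p,q)=1$, then (ii) is clear. Otherwise we renumber the coordinates so that $N_{11}\not\equiv0$, and put $\phi_i=N_{i1}/N_{11}$ and $\psi_j=N_{1j}/N_{11}$ for $i,j\ge2$. Take a real $\theta$ with $N_{11}(\theta)\ne0$, and apply Proposition \ref{pr:core} and \eqref{eq:basic} to the law of $(U_1,U_i,V_1,V_j)$ under $\nu_\theta$. This gives
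$$
\delta_1\phi_i\cdot\partial_1\psi_j=0,\qquad\delta_j\phi_i=\psi_j\,\delta_1\phi_i
$$
at $\theta$, and hence identically on $\C^{p+q}$. Meromorphic functions form a field, so either all $\delta_1\phi_i$ or all $\partial_1\psi_j$ vanish identically. By symmetry assume the former. Then $\delta_j\phi_i\equiv0$ for every $j$.

Fix a real $a$ with $N_{11}(a,\cdot)\not\equiv0$. Each $\phi_i(a,\cdot)$ is a meromorphic function on $\C^q$ with zero gradient, so it is constant. Since $N_{ij}=\phi_iN_{1j}$ for every $j$, the functions $\partial_iK-\phi_i\partial_1K$, $i\geq 2$, do not depend on $b$. This proves (ii) for such $a$. These $a$ are dense, and collinearity of three points is a closed condition, so (ii) holds for all $a$.

Assume (ii). Fix $a$, and let $l$ be an affine function vanishing on the corresponding line. Then $\int l(u)e^{a\cdot u+b\cdot v}d\nu=0$ for all $b$. By uniqueness of the Laplace transform, $\E_{\nu_\theta}(l(U)\mid V)=0$ for every $\theta=(a,b)$, which gives (iii). Finally, (iii) implies (i) because $\cov(U,V)=\cov(\E(U\mid V),V)$.
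\end{proof}

\section{Examples}\label{sec:ex}

The following examples mark the limits of the results.

\paragraph{Exponential weights}
Let $Z,W$ be standard normal, let $Y$ be exponential with mean $2$, and let $\eta$ be uniform on $\{0,1\}$, all independent. Put
$$
U=\tfrac12(Z^2+W^2)+\eta Y,\qquad V=\tfrac12(Z^2+W^2)+(1-\eta)Y .
$$
The weight $e^{aU+bV+cZ}$ is integrable exactly when $a,b<1/2$. With $s=1-a-b$, its expectation is
$$
\frac{e^{c^2/2s}}{s}\cdot\frac12\Big(\frac1{1-2a}+\frac1{1-2b}\Big)=\frac{e^{c^2/2s}}{(1-2a)(1-2b)} .
$$
The logarithm $K$ of this expression satisfies $K_{cc}=1/s$, $K_{ac}=K_{bc}=c/s^2$ and $K_{ab}=c^2/s^3$. So the partial covariance vanishes under every exponential weight, including the constant one. Nevertheless
$$
\cov(U,V\mid Z)=\var(W^2/2)+\cov\big(\eta Y,(1-\eta)Y\big)=\tfrac12-1\neq0 .
$$
The Laplace transform is not entire here. The function $F$ of Proposition \ref{pr:core}, computed for the blocks $(Z,U)$ and $(Z,V)$, equals $s^{-3}$ and has a pole.

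\paragraph{A binary separator}
Let $Z$ take two values and let $\Sigma$ be diagonal. Every function of $Z$ is then affine, so \eqref{eq:cut} is equivalent to $U\ind V\mid Z$. In this case \eqref{eq:P} characterizes conditional independence, in agreement with the result of \cite{LW} on binary trees.

\paragraph{Two nonlinear regressions}
In general \eqref{eq:P} is strictly stronger than conditional independence. Let $Z,\xi_1,\xi_2$ be independent standard normal variables, and put $U=Z^2+\xi_1$ and $V=Z^3+\xi_2$. Then $U\ind V\mid Z$ and $\pcov\X=0$. Neither regression on $Z$ is affine. By Theorem \ref{th:lin}, the MWeICA weights give $\pcov\X_{[m]}\ne0$ for almost every $m$.

\paragraph{Two conditioning variables}
Let $Z_1,Z_2,\xi_1,\xi_2$ be independent standard normal variables, and put $U=Z_1^2+\xi_1$ and $V=Z_2^2+\xi_2$. The pairs $(U,Z_1)$ and $(V,Z_2)$ remain independent under the MWeICA weights. So all weighted partial covariances of $U$ and $V$ given $(Z_1,Z_2)$ vanish, although neither regression is affine. Thus the alternative in Theorem \ref{th:lin} does not extend to vector-valued $Z$.

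\section{Conclusion}

For a scalar conditioning variable, Gaussian weights of one fixed width make the partial covariance a certificate of conditional independence, while exponential weights do not. For unbounded non-lattice variables and the MWeICA weights, the certificate characterizes linear relations with independent noise, and it recognizes tree models which are linear outside one edge.

Two questions remain open. We do not know whether vanishing of all weighted partial covariances implies conditional independence when $Z$ is a vector, which is what graphs with larger separators would require. Also, our results concern exact vanishing at the population level, and a statistical test would need a quantitative version of Proposition \ref{pr:core}.

\end{document}
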